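\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Regularized Newton-Type Method with Nearly Optimal Global Convergence under Gradient-Dependent Hessian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a convex function with Lipschitz continuous Hessian when values and gradients are exact, but the Hessian at $x$ is known only up to an error $\kappa\|\nabla f(x)\|^{\alpha/2}$, with $0\le\alpha<2$. For $\alpha\le1$, the rate known for regularized Newton methods in this setting is $\mathcal{O}(k^{-2/(2-\alpha)})$. We show that the optimal dimension-free exponent is
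\[
p(\alpha)=\min\Big\{\frac{4}{2-\alpha},\ 2+\frac{3\alpha}{2},\ \frac72\Big\}.
\]
A deterministic method, which takes the problem constants as input, reaches the error $\mathcal{O}(k^{-p(\alpha)})$ with $\mathcal{O}(k\log\log k)$ oracle calls. In sufficiently high dimension, no method making $k$ calls, randomized or not, guarantees an error of smaller order. Thus acceleration doubles the known exponent up to $\alpha=2/3$, and the rate $k^{-7/2}$ of exact second-order methods is retained if and only if $\alpha\ge1$. Both bounds hold for every nondecreasing error bound $\omega(\|\nabla f(x)\|)$ with growth exponent less than one. They match in all problem constants, up to a doubly logarithmic factor in the number of calls and constants depending on the growth exponent.

\vspace{0.5em}
\noindent{\bf keywords} Newton-type method, inexact Hessian, acceleration, complexity, lower bounds
\end{abstract}

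\section{Introduction}

Let $f:\R^n\to\R$ be convex with an $H$-Lipschitz Hessian, and suppose that a minimizer lies within distance $R$ of the starting point. When second derivatives are exact, the global behavior of Newton-type methods on this class is well understood. Cubic regularization reduces the objective gap at the rate $\mathcal{O}(k^{-2})$ \cite{NP}, and so does a quadratic regularization proportional to the square root of the gradient norm \cite{Mi,DN}. Monteiro--Svaiter acceleration \cite{MS} and its refinements \cite{CHJJS,KG} give $\mathcal{O}(HR^3k^{-7/2})$, which is optimal \cite{ASS}.

In practice, the Hessian is often replaced by a matrix $B(x)$ whose accuracy improves as the gradient vanishes. Maia, Nascimento, Santos and Silva \cite{MNSS} base their Hessian-free method on the condition
\begin{equation}\label{eq:power}
\|B(x)-\nabla^2f(x)\|\le\kappa\|\nabla f(x)\|^{\alpha/2},
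\end{equation}
and state the rate $\mathcal{O}(k^{-2/(2-\alpha)})$ for $\alpha\in(0,1]$. Semenov, Jaggi and Doikov \cite{SJD} obtain the same exponent for a gradient-regularized method, and they connect bounds of this form with Fisher and Gauss--Newton approximations. Neither method is accelerated.

Optimal methods are known for a \emph{uniform} error bound $\delta$. The best possible error is then of order $\delta R^2k^{-2}+HR^3k^{-7/2}$ \cite{Ag24,CLLLZ,Ag26}. Applied to \eqref{eq:power} through a bound on the gradient, these results yield only $\mathcal{O}(k^{-2})$, whatever the value of $\alpha$. Faster rates are available if the method can prescribe the accuracy of each matrix (see, e.g., \cite{JLZ}), but \eqref{eq:power} does not allow this.

This leaves open the best rate that \eqref{eq:power} permits. The difficulty is that the method determines, through its own trajectory, the quality of the information it receives. An accelerated proximal scheme that reaches accuracy $\eps$ in $K$ steps may work at points whose gradients have norm about $\sqrt K\,\eps/R$. A large $K$ therefore spoils the matrices $B(x)$, whereas a small $K$ leaves subproblems that are far from quadratic.

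In this paper, we resolve this trade-off in the dimension-free oracle model with exact values and gradients. Our contributions are the following.
\begin{itemize}
\item {\bf Optimal Exponent:} For fixed $H,R,\kappa>0$, the optimal exponent under \eqref{eq:power} is
\begin{equation}\label{eq:p}
p(\alpha)=\begin{cases}4/(2-\alpha),&0\le\alpha\le2/3,\\ 2+3\alpha/2,&2/3\le\alpha\le1,\\ 7/2,&1\le\alpha<2.\end{cases}
\end{equation}
For example, $\alpha=2/3$ allows the rate $k^{-3}$, where the bounds above give $k^{-3/2}$ and $k^{-2}$.

\item {\bf General Error Bounds:} Suppose that the error is at most $\omega(\|\nabla f(x)\|)$, where $\omega$ is nondecreasing and has growth exponent $\beta<1$ (Assumption C). The optimal error is then described by the least $\eps_k\ge HR^3k^{-7/2}$ such that
\[
\eps_k\ \ge\ \frac{R^2}{k^2}\;\omega\Big(\frac{\eps_k}{R}+\frac{HR^2}{k^3}\Big).
\]

\item {\bf Global Convergence:} Given $H$, $R$ and $\omega$, Algorithm~1 reaches the error $4\eps_k$. Its number of oracle calls is $\mathcal{O}(k)$ times a factor that is doubly logarithmic in $k$ and in the initial gradient norm (Theorem~\ref{thm:upper}). Under \eqref{eq:power} with $\alpha\le2/3$, it needs only $\mathcal{O}(k^\eta)$ matrices $B(x)$, for any fixed $\eta>0$.

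\item {\bf Matching Lower Bound:} In sufficiently high dimension, every randomized method that makes $k$ calls has error $\Omega(\eps_k)$ on some instance (Theorem~\ref{thm:lower}). Its queries need not be bounded or lie in any linear span.
\end{itemize}

The work closest to ours in technique is that of Zhang, Chen, Liu and Zhang \cite{ZCLZ}, who study \emph{exact} Hessians that are evaluated only occasionally. We take two ideas from them. One is to control curvature by minimizing a weighted sum of values of the objective along a ray. The other is to build hard functions from a chain of blocks, each entering through its Euclidean norm. Our outer loop is the accelerated scheme of \cite{MS}, with predetermined parameters and an amortized inner cost as in \cite{KG}.

The new part of the upper bound is a recursion that supplies the contraction steps with points of small gradient at only a constant-factor cost. It is related to recursive regularization \cite{AZ}. The new part of the lower bound is an oracle that conceals the last active block of the chain. We show that the gradient is always large enough for Assumption D to allow this, and that randomization does not help to uncover the block.

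Section~2 gives the assumptions and two auxiliary results. Section~3 analyzes the two steps from which the method is built, and Section~4 assembles them into Algorithm~1. Section~5 proves the convergence rate and the lower bound.

\section{Preliminary Results}

We consider the problem $\min_{x\in\R^n}f(x)$ with starting point $x_0$, under the following assumptions.

\medskip
\noindent{\bf Assumption A:} $f$ is convex and twice differentiable, and for some $H>0$,
\[
\|\nabla^2f(y)-\nabla^2f(x)\|\le H\|y-x\|\qquad\forall x,y\in\R^n.
\]
{\bf Assumption B:} $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$, where $R>0$.

\smallskip
\noindent{\bf Assumption C:} $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing, and for some $\beta\in[1/2,1)$,
\[
\omega(at)\le a^\beta\omega(t)\qquad\forall a\ge1,\ t\ge0.
\]
{\bf Assumption D:} An oracle call at $x$ returns $f(x)$, $\nabla f(x)$ and a symmetric matrix $B(x)$ with
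\[
\|B(x)-\nabla^2f(x)\|\le\omega(\|\nabla f(x)\|).
\]

Requiring $\beta\ge1/2$ is no restriction, since $\beta$ can be increased. We write $\I$ for the identity matrix and set $\langle u,v\rangle_M:=\langle Mu,v\rangle$, with associated norm $\|\cdot\|_M$. We also set
\[
g_0:=\|\nabla f(x_0)\|,\qquad \ell(t):=\ln\ln(16+t)\ge1\quad(t\ge0).
\]
The letter $C$ denotes positive constants that depend at most on $\beta$ and on the parameter $\eta$ of Section~4. Numerical constants have not been optimized.

For an integer $k\ge1$, define
\begin{equation}\label{eq:Lk}
L_k:=\min\Big\{L\ge\frac{HR}{k^{3/2}}\ :\ \omega\Big(\frac{LR}{k^2}+\frac{HR^2}{k^3}\Big)\le L\Big\},\qquad \eps_k:=\frac{L_kR^2}{k^2}.
\end{equation}
The minimum exists, because Assumption C makes $\omega$ continuous on $(0,\infty)$ and $o(t)$ at infinity. We also use
\begin{equation}\label{eq:Kk}
\theta_k:=\frac{HR}{kL_k},\qquad K_k:=\lceil\theta_k^2\rceil,\qquad G_k:=\frac{L_kR}{k^2}+\frac{HR^2}{k^3}=(1+\theta_k)\frac{L_kR}{k^2}.
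\end{equation}
These definitions imply
\begin{equation}\label{eq:rel}
1\le K_k\le k,\qquad \omega(G_k)\le L_k,\qquad \frac{G_k}{2}\le\sqrt{K_k}\,\frac{L_kR}{k^2}\le G_k.
\end{equation}
By continuity, either $L_k=HRk^{-3/2}$ or $L_k=\omega(G_k)$.

Our first lemma evaluates $\eps_k$ for power laws.

\begin{lemma}\label{lem:power}
Let $\omega(t)=\kappa_0+\kappa t^{\alpha/2}$ with $\kappa_0,\kappa\ge0$ and $0\le\alpha<2$. Then Assumption C holds with $\beta=\max\{1,\alpha\}/2$. Up to factors depending only on $\alpha$, $\eps_k$ equals
\[
\frac{HR^3}{k^{7/2}}+\frac{\kappa_0R^2}{k^2}+\frac{\kappa H^{\alpha/2}R^{2+\alpha}}{k^{2+3\alpha/2}}+\Big(\frac{\kappa R^{2-\alpha/2}}{k^2}\Big)^{\frac{2}{2-\alpha}}.
\]
\end{lemma}

\begin{proof}
The first claim is immediate. Put $a=\alpha/2$ and
\[
\bar L:=\max\big\{HRk^{-3/2},\ \kappa_0,\ \kappa(HR^2/k^3)^a,\ (\kappa R^ak^{-2a})^{1/(1-a)}\big\}.
\]
Every $L$ that is feasible in \eqref{eq:Lk} is at least $\bar L$. For $L=t\bar L$ with $t\ge1$, subadditivity of $s\mapsto s^a$ bounds the value of $\omega$ in \eqref{eq:Lk} by $(2+t^a)\bar L$. This is at most $L$ for some $t$ depending only on $a$. Multiplying by $R^2/k^2$ gives the result.
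\end{proof}

The next lemma is the usual potential argument for accelerated methods \cite{Ne,MS}. We will apply it twice. Let $a_0:=0$, and let $a_{i+1}$ be the positive root of $a^2-a=a_i^2$. Then $i/2\le a_i\le i$.

\begin{lemma}\label{lem:acc}
Let $\Phi:\R^n\to\R$ and $M\succ0$. Suppose that $v_0=d_0$ and, for $0\le i<T$,
\begin{gather}
y_i=\Big(1-\frac1{a_{i+1}}\Big)d_i+\frac{v_i}{a_{i+1}},\qquad v_{i+1}=v_i-a_{i+1}q_i,\label{eq:acc}\\
\Phi(d_{i+1})\le\Phi(u)+\langle q_i,y_i-u\rangle_M-\tfrac12\|q_i\|_M^2+e_i\qquad\forall u\in\R^n.\label{eq:hyp}
\end{gather}
Then, for every $u$,
\[
a_T^2\big(\Phi(d_T)-\Phi(u)\big)+\tfrac12\|v_T-u\|_M^2\le\tfrac12\|d_0-u\|_M^2+\sum_{i<T}a_{i+1}^2e_i.
\]
\end{lemma}

\begin{proof}
Write $a=a_{i+1}$. Add $a_i^2$ times \eqref{eq:hyp} at $d_i$ to $a$ times \eqref{eq:hyp} at $u$. Since $a_i^2+a=a^2$ and $a^2y_i-a_i^2d_i=av_i$, we get
\begin{align*}
a^2\big(\Phi(d_{i+1})-\Phi(u)\big)-a_i^2\big(\Phi(d_i)-\Phi(u)\big)&\le a\langle q_i,v_i-u\rangle_M-\tfrac{a^2}2\|q_i\|_M^2+a^2e_i\\
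&=\tfrac12\|v_i-u\|_M^2-\tfrac12\|v_{i+1}-u\|_M^2+a^2e_i.
\end{align*}
The claim follows by summation.
\end{proof}

\section{A regularized inexact Newton step and a contraction step}

Assumptions A, C and D are in force in this section and the next. Given $\mu>0$ and $z\in\R^n$, let
\[
F(y):=f(y)+\frac\mu2\|y-z\|^2,
\]
let $p$ be its minimizer, and let $F^*:=F(p)$. Strong convexity gives
\begin{equation}\label{eq:sc}
\frac\mu2\|y-p\|^2\le F(y)-F^*\le\frac{\|\nabla F(y)\|^2}{2\mu},
\end{equation}
and Assumption A gives
\begin{align}
\|\nabla F(x+s)-\nabla F(x)-\nabla^2F(x)s\|&\le\tfrac H2\|s\|^2,\label{eq:t1}\\
|F(x+s)+F(x-s)-2F(x)-\langle\nabla^2F(x)s,s\rangle|&\le\tfrac H3\|s\|^3.\label{eq:t2}
\end{align}
We call a tuple $(\mu,z,x,r,\rho)$ with $r>0$ \emph{admissible} if
\[
\|x-p\|\le r\le\rho\qquad\text{and}\qquad\|x-z\|\le\rho.
\]
The difficulty of minimizing $F$ from such data is measured by
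\[
\chi(\mu,\rho):=\Big(\frac{\omega(\mu\rho)}{\mu}\Big)^{1/2}+\Big(\frac{H\rho}{\mu}\Big)^{1/3}.
\]

We start with bounds for a single regularized Newton step.

\begin{lemma}\label{lem:step}
Let $r>0$ and $\|x-p\|\le r$. Let $B$ be symmetric with $\|B-\nabla^2f(x)\|\le\delta$, where $\delta\ge Hr$. Then
\begin{equation}\label{eq:step}
s:=-\big(B+(\mu+2\delta)\I\big)^{-1}\nabla F(x)
\end{equation}
is well defined, $\|s\|\le5r$, and $\|\nabla F(x+s)\|\le28\delta r$.
\end{lemma}

\begin{proof}
The matrix $N:=B+(\mu+2\delta)\I$ equals $\nabla^2F(x)+E$ with $\delta\I\preceq E\preceq3\delta\I$. In particular, $N\succeq\delta\I$. With $u=p-x$, inequality \eqref{eq:t1} yields
\[
\|N(s-u)\|\le\|\nabla F(x)+\nabla^2F(x)u\|+\|Eu\|\le\tfrac H2r^2+3\delta r\le4\delta r.
\]
Hence $\|s\|\le5r$. Since $\nabla F(x)+\nabla^2F(x)s=-Es$, a second use of \eqref{eq:t1} gives $\|\nabla F(x+s)\|\le15\delta r+\frac{25}2Hr^2\le28\delta r$.
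\end{proof}

No Lipschitz constant for the gradient is assumed, so $B(x)$ may be very inaccurate even when $x$ is close to $p$. We therefore repeat the step from the same point $x$, each time using the matrix returned at the previous trial point.

\begin{mdframed}
\textbf{Procedure N}$(\mu,z,x,r,\rho)$.\\[0.1cm]
\textbf{Step 0.} Set $B:=B(x_0)$ and $\delta:=\delta_0:=\omega(g_0)+H\|x-x_0\|+H\rho$.\\
\textbf{Step 1.} Compute $s$ by \eqref{eq:step}. If $\delta\le\mu/224$, return $x+s$.\\
\textbf{Step 2.} Set $B:=B(x+s)$ and $\delta:=\omega(\|\nabla f(x+s)\|)+5H\rho$, and go to Step 1.
\end{mdframed}

\begin{lemma}\label{lem:N}
Suppose that the input is admissible and $\chi(\mu,\rho)\le1/100$. Then Procedure N returns a point $x^+$ with $\|\nabla F(x^+)\|\le\mu r/8$ after at most $C\ell(\delta_0/\mu)$ oracle calls.
\end{lemma}

\begin{proof}
The hypotheses of Lemma~\ref{lem:step} hold after Step 0. Step 2 preserves them because $\|s\|\le5\rho$. This gives the bound on $\|\nabla F(x^+)\|$.

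Let $\xi:=224\delta/\mu$. If $\xi>1$, then
\[
\|\nabla f(x+s)\|\le28\delta r+\mu\|x+s-z\|\le(\xi/8+6)\mu\rho\le7\xi\mu\rho.
\]
Since $\omega(\mu\rho)\le10^{-4}\mu$ and $H\rho\le10^{-6}\mu$, the next value of $\xi$ is at most
\[
224\,(7\cdot10^{-4}\xi^\beta+5\cdot10^{-6})\le\xi^\beta/2.
\]
After $i\ge1$ updates we thus have $\xi\le\frac12(224\delta_0/\mu)^{\beta^i}$. The procedure stops as soon as $\xi\le1$, which proves the count.
\end{proof}

When $\chi$ is large, one matrix has to serve over a long distance. Convexity makes this possible. The two estimates below are adapted from \cite[Lemmas 4.5 and 4.6]{ZCLZ}.

\begin{lemma}\label{lem:curv}
Let $\Delta>0$, $F(x)\le F^*+\Delta$ and $A:=\nabla^2F(x)$. Then the following statements hold:
\begin{itemize}
\item[(a)] if $F(v)\le F^*+\Delta$, $\tau\in(0,1]$ and $y=\tau x+(1-\tau)v$, then
\[
\nabla^2F(y)\preceq\tau^{-1}A+3\tau^{-4/3}(H^2\Delta)^{1/3}\I;
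\]
\item[(b)] the vector $u=p-x$ satisfies $\langle Au,u\rangle\le3\Delta+3(H^2\Delta)^{1/3}\|u\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By convexity, $F(y\pm s)\le\tau F(x\pm s/\tau)+(1-\tau)F(v)$. Add these two inequalities, apply \eqref{eq:t2} at $y$ and at $x$, and use $F(y)\ge F^*$. The result is
\[
\big\langle(\nabla^2F(y)-\tau^{-1}A)s,s\big\rangle\le2\Delta+\frac{2H\|s\|^3}{3\tau^2}.
\]
It remains to let $s$ range over the sphere $\|s\|^3=\tau^2\Delta/H$.

(b) Let $\psi(t):=F(x+tu)$. Since $\psi'(1)=0$ and $\psi''\ge0$, every $\tau\in(0,1]$ satisfies
\[
\Delta\ge\psi(0)-\psi(1)=\int_0^1t\psi''(t)\,dt\ge\int_0^\tau t\big(\langle Au,u\rangle-tH\|u\|^3\big)\,dt.
\]
Thus $\langle Au,u\rangle\le2\Delta\tau^{-2}+\frac23\tau H\|u\|^3$. Take $\tau=1$ if $H\|u\|^3\le\Delta$, and $\tau^3=\Delta/(H\|u\|^3)$ otherwise.
\end{proof}

Part (a) bounds the Hessian at a point in terms of the value of $F$ farther along the same ray. Following \cite{ZCLZ}, we will minimize a weighted sum of such values. The Hessian of that sum is controlled only on a sublevel set. The next lemma shows that this is enough for the accelerated gradient method, without any line search.

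\begin{lemma}\label{lem:agd}
Let $\Phi\ge0$ be convex and $C^2$, let $\Delta>0$ with $\Phi(0)\le\Delta$, and let $M\succ0$. Suppose that $\nabla^2\Phi(d)\preceq M$ whenever $\Phi(d)\le3\Delta$. Consider \eqref{eq:acc} with
\begin{equation}\label{eq:agd}
d_0=v_0=0,\qquad q_i=M^{-1}\nabla\Phi(y_i),\qquad d_{i+1}=y_i-q_i.
\end{equation}
Then $\Phi(d_T)\le\Phi(u)+2\|u\|_M^2/T^2$ for all $u$ and all $T\ge1$.
\end{lemma}

\begin{proof}
For given $d$ and $h$, let $Q(t):=\Phi(d)+t\langle\nabla\Phi(d),h\rangle+\frac{t^2}2\|h\|_M^2$. We claim that
\begin{equation}\label{eq:exit}
Q(0)\le2\Delta\ \text{ and }\ Q(1)\le2\Delta\quad\Longrightarrow\quad\Phi(d+h)\le Q(1).
\end{equation}
Indeed, $Q\le2\Delta$ on $[0,1]$, and $\Phi(d+th)\le Q(t)$ up to the first $t$ at which $\Phi(d+th)=3\Delta$. So there is no such $t$ in $[0,1]$. Choosing $h=-M^{-1}\nabla\Phi(d)$, we obtain
\begin{equation}\label{eq:desc}
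0\le\Phi\big(d-M^{-1}\nabla\Phi(d)\big)\le\Phi(d)-\tfrac12\|\nabla\Phi(d)\|_{M^{-1}}^2\qquad\text{if }\Phi(d)\le2\Delta.
\end{equation}

We now prove by induction that $\Phi(d_i)+\frac12\|y_i-d_i\|_M^2\le\Delta$. This is clear for $i=0$. Assume it for $i$, and take $d=d_i$ and $h=y_i-d_i$. By \eqref{eq:desc},
\[
Q(1)\le\Phi(d_i)+\tfrac12\|\nabla\Phi(d_i)\|_{M^{-1}}^2+\|h\|_M^2\le2\Phi(d_i)+\|h\|_M^2\le2\Delta.
\]
Hence $\Phi(y_i)\le2\Delta$ by \eqref{eq:exit}. Convexity and \eqref{eq:desc} at $y_i$ then give \eqref{eq:hyp} with $e_i=0$. For $u=d_i$, that inequality reads
\[
\Phi(d_{i+1})+\tfrac12\|d_{i+1}-d_i\|_M^2\le\Phi(d_i)+\tfrac12\|y_i-d_i\|_M^2.
\]
The recursions imply $y_{i+1}-d_{i+1}=\frac{a_{i+1}-1}{a_{i+2}}(d_{i+1}-d_i)$, and the coefficient lies in $[0,1]$. This completes the induction. Lemma~\ref{lem:acc} now gives the result.
\end{proof}

We can now state the contraction step. Its nodes approach the end of the ray doubly exponentially, so that very few of them are needed.

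\begin{mdframed}
\textbf{Procedure C}$(\mu,z,x,\Delta)$.\\[0.1cm]
\textbf{Step 0.} Set $\delta:=\omega(\|\nabla f(x)\|)$, $\lambda:=(H^2\Delta)^{1/3}$ and $b_j:=2^{-2^j}$. Let $J\ge0$ be the least integer with $b_J^7(\lambda/\mu)^{3/2}\le1$. Define
\[
w_j:=\frac{b_j^7}{b_0^7+\dots+b_J^7},\qquad\Phi(d):=\sum_{j=0}^Jw_j\big[F\big(x+(1-b_j)d\big)-F^*\big].
\]
\textbf{Step 1.} Perform $T$ iterations of \eqref{eq:acc} and \eqref{eq:agd}, where
\[
M:=3000\big(B(x)+(\mu+\delta+\lambda)\I\big),\qquad T:=\Big\lceil440\sqrt{1+(\delta+\lambda)/\mu}\,\Big\rceil.
\]
\textbf{Step 2.} Return $x^+:=x+\sum_{j=0}^Jw_j(1-b_j)\,d_T$.
\end{mdframed}

Only gradients of $\Phi$ are used, so $F^*$ need not be known.

\begin{theorem}\label{thm:C}
If $\Delta>0$ and $F(x)\le F^*+\Delta$, then Procedure C returns $x^+$ with $F(x^+)\le F^*+\frac34\Delta$. It uses the single matrix $B(x)$ and at most $C\ell(\lambda/\mu)\sqrt{1+(\delta+\lambda)/\mu}$ oracle calls.
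\end{theorem}

\begin{proof}
The count follows from $J+1\le C\ell(\lambda/\mu)$. Let $A:=\nabla^2F(x)\succeq\mu\I$. By Assumption D,
\begin{equation}\label{eq:M}
A+\lambda\I\preceq M/3000\preceq A+(2\delta+\lambda)\I.
\end{equation}
We also have $b_{j+1}=b_j^2$, $\sum_jb_j\le1$, $b_j^7\le w_j\le128b_j^7$ and $w_0\ge3/4$.

We first verify the hypotheses of Lemma~\ref{lem:agd}. Clearly $\Phi$ is convex, $\Phi\ge0$ and $\Phi(0)\le\Delta$. Suppose that $\Phi(d)\le3\Delta$, and put $x^{(j)}:=x+(1-b_j)d$. For $j<J$,
\[
F(x^{(j+1)})-F^*\le3\Delta b_j^{-14},\qquad x^{(j)}=\tau x+(1-\tau)x^{(j+1)}\quad\text{with }\tau=\frac{b_j}{1+b_j}\ge\frac{b_j}2.
\]
Lemma~\ref{lem:curv}(a), with $3\Delta b_j^{-14}$ in place of $\Delta$, gives $\nabla^2F(x^{(j)})\preceq11b_j^{-6}(A+\lambda\I)$. Hence
\[
\sum_{j<J}w_j\nabla^2F(x^{(j)})\preceq1408(A+\lambda\I).
\]
For the last node, note that $F(x^{(0)})-F^*\le4\Delta$. By \eqref{eq:sc}, $\|d\|=2\|x^{(0)}-x\|\le9\sqrt{\Delta/\mu}$, that is, $H\|d\|\le9\mu(\lambda/\mu)^{3/2}$. The choice of $J$ then gives
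\[
w_J\nabla^2F(x^{(J)})\preceq A+128b_J^7H\|d\|\I\preceq A+1152\mu\I\preceq1153A.
\]
The last two displays and \eqref{eq:M} show that $\nabla^2\Phi(d)\preceq M$.

Now let $u=p-x$. Convexity gives $\Phi(u)\le\sum_jw_jb_j\Delta\le\Delta/2$. From \eqref{eq:M}, Lemma~\ref{lem:curv}(b) and $\|u\|^2\le2\Delta/\mu$, we get
\[
\|u\|_M^2\le24000\,\Delta\big(1+(\delta+\lambda)/\mu\big)\le\Delta T^2/8.
\]
Jensen's inequality and Lemma~\ref{lem:agd} yield $F(x^+)-F^*\le\Phi(d_T)\le\Delta/2+\Delta/4$.
\end{proof}

\section{Analysis of Algorithm 1}

The cost of Procedure C depends on the gradient at its starting point, and its output may have a large gradient. Before each contraction, we therefore reduce the gradient by solving a problem of the same kind with a $\Gamma$ times larger regularization. Each of these problems is cheaper by a power of $\Gamma$, while only $\mathcal{O}(\log\Gamma)$ of them are required.

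Fix $\eta\in(0,1]$. Choose $\Gamma\ge4$, depending only on $\beta$ and $\eta$, so large that
\begin{equation}\label{eq:Gamma}
2(S+1)\le\Gamma^{\eta(1-\beta)/2},\qquad\text{where }S:=\lceil9\ln(10\Gamma)\rceil.
\end{equation}

\begin{mdframed}
\textbf{Procedure P}$(\mu,z,x,r,\rho)$.\\[0.1cm]
\textbf{Step 0.} If $\chi(\mu,\rho)\le1/100$, return $\mathrm N(\mu,z,x,r,\rho)$. Otherwise, set $u_0:=x$ and $i:=0$.\\
\textbf{Step 1.} Set $r_i:=(4/5)^{i/2}r$, $\Delta_i:=\Gamma\mu r_i^2/2$ and $z_i:=u_i+(z-u_i)/\Gamma$. Compute
\[
\hat u_i:=\mathrm P(\Gamma\mu,z_i,u_i,r_i,\rho).
\]
If $i=S$, return $\hat u_i$.\\
\textbf{Step 2.} Set $u_{i+1}:=\mathrm C(\mu,z,\hat u_i,\frac{16}{15}\Delta_i)$ and $i:=i+1$, and go to Step 1.
\end{mdframed}

\begin{proposition}\label{prop:P}
Suppose that the input is admissible. Then Procedure P returns a point $x^+$ with $\|\nabla F(x^+)\|\le\mu r/8$. The numbers of oracle calls and of matrices $B(\cdot)$ that it uses are at most
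\begin{equation}\label{eq:budget}
C_0\Lambda\big(1+\chi(\mu,\rho)\big)\qquad\text{and}\qquad C_0\Lambda\big(1+\chi(\mu,\rho)\big)^\eta,
\end{equation}
respectively. Here $C_0$ depends only on $\beta$ and $\eta$, and
\[
\Lambda:=\ell\Big(\frac{\omega(g_0)+\omega(\mu\rho)+H\|x-x_0\|+H\rho}{\mu}\Big).
\]
\end{proposition}

\begin{proof}
Let $\chi_j:=\chi(\Gamma^j\mu,\rho)$. Since $(1-\beta)/2<1/3$, Assumption C gives
\begin{equation}\label{eq:chi}
\chi_{j+1}\le\Gamma^{-(1-\beta)/2}\chi_j.
\end{equation}
The recursion therefore has a finite depth $D$, the least $j$ with $\chi_j\le1/100$.

We first prove correctness, by induction on $D$. The case $D=0$ is Lemma~\ref{lem:N}. For $D\ge1$, let $p_i$ be the minimizer of
\[
F_i(y):=F(y)+\frac{(\Gamma-1)\mu}2\|y-u_i\|^2=f(y)+\frac{\Gamma\mu}2\|y-z_i\|^2+\text{const}.
\]
We claim that, for $0\le i\le S$,
\begin{equation}\label{eq:inv}
\|u_i-p_i\|\le r_i,\qquad F_i(p_i)\le F^*+\Delta_i,\qquad\|u_i-p\|\le\sqrt\Gamma\,r.
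\end{equation}
For $i=0$, this follows from $F_0(p_0)\le F_0(p)$, $F(p_0)\ge F^*$ and $\|x-p\|\le r$.

Assume \eqref{eq:inv} for some $i$. Then
\[
\|u_i-z_i\|=\|u_i-z\|/\Gamma\le(\sqrt\Gamma+2)\rho/\Gamma\le\rho,
\]
so the recursive call is admissible and $\|\nabla F_i(\hat u_i)\|\le\Gamma\mu r_i/8$. Applying \eqref{eq:sc} to $F_i$, we get $\|\hat u_i-u_i\|\le9r_i/8$ and $F(\hat u_i)\le F_i(\hat u_i)\le F^*+\frac{65}{64}\Delta_i$. The two expressions for $F_i$ then give
\begin{equation}\label{eq:small}
\|\nabla F(\hat u_i)\|\le\tfrac54\Gamma\mu r_i,\qquad\|\nabla f(\hat u_i)\|\le3\Gamma\mu\rho.
\end{equation}
If $i<S$, Theorem~\ref{thm:C} shows that $F(u_{i+1})\le F^*+\frac45\Delta_i=F^*+\Delta_{i+1}$. Moreover,
\[
F(u_{i+1})=F_{i+1}(u_{i+1})\ge F_{i+1}(p_{i+1})+\frac{\Gamma\mu}2\|u_{i+1}-p_{i+1}\|^2,\qquad F_{i+1}(p_{i+1})\ge F^*.
\]
These facts and \eqref{eq:sc} prove \eqref{eq:inv} for $i+1$. Finally, $r_S\le r/(10\Gamma)$, so \eqref{eq:small} gives $\|\nabla F(\hat u_S)\|\le\mu r/8$.

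We now count the work. At depth $j$ there are $N_j=(S+1)^j$ calls of P. By \eqref{eq:Gamma} and \eqref{eq:chi},
\begin{equation}\label{eq:Nj}
N_j\le2^{-j}(\chi_0/\chi_j)^\eta\le2^{-j}\chi_0/\chi_j.
\end{equation}
We have $\chi_j>1/100$ for $j<D$, and $N_D=(S+1)N_{D-1}$ if $D\ge1$. Hence
\begin{equation}\label{eq:nodes}
N_0+\dots+N_D\le C(1+\chi_0)^\eta.
\end{equation}

Consider a contraction at depth $j<D$, where the regularization is $\mu_j=\Gamma^j\mu$. By \eqref{eq:small}, its parameters satisfy
\[
\delta\le\omega(3\Gamma\mu_j\rho)\le3\Gamma\chi_j^2\mu_j,\qquad\lambda\le(\Gamma H^2\mu_j\rho^2)^{1/3}\le\Gamma\chi_j^2\mu_j.
\]
It therefore uses one matrix and at most $C\ell(\chi_0)\chi_j\le C\Lambda\chi_j$ calls. By \eqref{eq:Nj}, all contractions together use at most $C\Lambda\chi_0$ calls.

At depth $D$, Procedure N is started from a point $x'$ which, by \eqref{eq:inv}, satisfies $\|x'-x\|\le D(\sqrt\Gamma+1)\rho\le\Gamma^D\rho$. Its initial error bound thus obeys
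\[
\frac{\delta_0}{\mu_D}\le\frac{\omega(g_0)+H\|x-x_0\|+2H\rho}{\mu},
\]
and it makes at most $C\Lambda$ calls. Together with \eqref{eq:nodes}, these estimates prove \eqref{eq:budget}.
\end{proof}

The main algorithm performs $K_k$ accelerated proximal steps. The length of a step is not known beforehand, so the radius passed to Procedure P is doubled until the result is accepted.

\begin{mdframed}
\textbf{Algorithm 1.}\\[0.1cm]
\textbf{Step 0.} Given $x_0$, $H$, $R$, $\omega$, $\beta$, $\eta$ and an integer $k\ge1$, set
\[
K:=K_k,\qquad\mu:=L_kK^2/k^2,\qquad\bar\rho:=RK^{-3/2},\qquad v_0:=x_0,\qquad t:=0.
\]
\textbf{Step 1.} Set $y_t:=(1-1/a_{t+1})x_t+v_t/a_{t+1}$ and $\rho:=\bar\rho$.\\
\textbf{Step 1.1.} Run $\mathrm P(\mu,y_t,y_t,\rho,\rho)$. Interrupt the run if it is about to exceed one of the bounds \eqref{eq:budget}, or if a matrix to be inverted is not positive definite.\\
\textbf{Step 1.2.} If the run returned a point $x^+$ with
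\begin{equation}\label{eq:test}
\|\nabla f(x^+)+\mu(x^+-y_t)\|\le\mu\rho/8,
\end{equation}
set $\rho_t:=\rho$ and go to Step 2. Otherwise, double $\rho$ and go to Step 1.1.\\
\textbf{Step 2.} Set $x_{t+1}:=x^+$, $v_{t+1}:=v_t-a_{t+1}\nabla f(x^+)/\mu$ and $t:=t+1$. If $t=K$, return $x_K$. Otherwise, go to Step 1.
\end{mdframed}

The algorithm is deterministic and does not use function values. Its linear systems are solved exactly, which costs no oracle calls. We close this section by bounding its error and its radii.

\begin{lemma}\label{lem:outer}
Under Assumptions A to D, Algorithm 1 terminates, and
\[
f(x_K)-f(x^*)\le4\eps_k,\qquad\sum_{t<K}(t+1)^2\rho_t^2\le64R^2,\qquad\|y_t-x^*\|\le(t+2)R\quad(t<K).
\]
\end{lemma}

\begin{proof}
Let $p_t$ minimize $f+\frac\mu2\|\cdot-y_t\|^2$. By Proposition~\ref{prop:P}, any trial with $\rho\ge\|p_t-y_t\|$ is accepted, so the algorithm terminates. By \eqref{eq:sc} and \eqref{eq:test}, $\|x_{t+1}-p_t\|\le\rho_t/8$.

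Put $q_t:=\nabla f(x_{t+1})/\mu$ and $s_t:=x_{t+1}-y_t$. By convexity, \eqref{eq:hyp} holds with $\Phi=f$, $M=\mu\I$, $d_t=x_t$ and
\[
e_t=\tfrac\mu2\big(\|q_t+s_t\|^2-\|s_t\|^2\big).
\]
Here $\|q_t+s_t\|\le\rho_t/8$. If $\rho_t>\bar\rho$, the trial with $\rho_t/2$ failed, so $\|p_t-y_t\|>\rho_t/2$ and $\|s_t\|\ge3\rho_t/8$. Therefore $2e_t/\mu\le\bar\rho^2-\rho_t^2/8$, and this inequality also holds if $\rho_t=\bar\rho$. For $T\le K$, Lemma~\ref{lem:acc} gives
\[
\frac{2a_T^2}\mu\big(f(x_T)-f(x^*)\big)+\|v_T-x^*\|^2+\frac18\sum_{t<T}a_{t+1}^2\rho_t^2\le R^2+K^3\bar\rho^2=2R^2.
\]
Since $a_t\ge t/2$ and $\mu R^2/K^2=\eps_k$, the first two claims follow.

We also obtain $\|v_t-x^*\|\le2R$ and $\rho_t\le8R$. The proximal map is nonexpansive and fixes $x^*$, so $\|x_{t+1}-x^*\|\le\|y_t-x^*\|+R$. As $y_{t+1}$ is a convex combination of $x_{t+1}$ and $v_{t+1}$, the last claim follows by induction.
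\end{proof}

\section{Global Convergence and Lower Bound Analysis}

We first bound the total work of Algorithm 1, and then show that it is nearly optimal.

\subsection{The Global Convergence}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions A to D hold. Let $k\ge1$, $\eta\in(0,1]$ and $\ell_k:=\ell\big(k+g_0/(HR^2)\big)$. Then Algorithm 1 returns a point $x_K$ with
\[
f(x_K)-f(x^*)\le4\eps_k.
\]
It uses at most $Ck\ell_k$ oracle calls and at most $CK_k(k/K_k)^\eta\ell_k$ matrices $B(\cdot)$, where $C$ depends only on $\beta$ and $\eta$.
\end{theorem}

\begin{proof}
The error bound is part of Lemma~\ref{lem:outer}. By \eqref{eq:rel}, $\mu\bar\rho=\sqrt K L_kR/k^2\le G_k$, and so $\omega(\mu\bar\rho)\le L_k$. Using $\theta_k\le\sqrt K$, we obtain
\[
\chi(\mu,\bar\rho)\le\frac kK+\Big(\frac{\theta_kk^3}{K^{7/2}}\Big)^{1/3}\le\frac{2k}K.
\]
Assumption C then shows that every trial radius $\rho$ satisfies
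\begin{equation}\label{eq:trial}
1+\chi(\mu,\rho)\le\frac{3k}K\Big(\frac\rho{\bar\rho}\Big)^{1/2}.
\end{equation}
Within an iteration, the trial radii form a geometric progression. H\"older's inequality and Lemma~\ref{lem:outer} give
\begin{equation}\label{eq:holder}
\sum_{\text{trials}}\Big(\frac\rho{\bar\rho}\Big)^{1/2}\le4\sum_{t<K}\Big(\frac{\rho_t}{\bar\rho}\Big)^{1/2}\le\frac4{\bar\rho^{1/2}}\Big(\sum_{t<K}(t+1)^2\rho_t^2\Big)^{1/4}\Big(\sum_{t<K}(t+1)^{-2/3}\Big)^{3/4}\le CK.
\end{equation}

It remains to bound $\Lambda$. In every trial we have $\rho\le8R$ and $\|y_t-x_0\|\le(k+2)R$. Furthermore, $\mu\ge L_k/k^2$, $HR\le k^{3/2}L_k$, and
\[
\omega(\mu\rho)\le8k^{3/2}L_k,\qquad\omega(g_0)\le\Big(1+\frac{g_0}{G_k}\Big)\omega(G_k)\le\Big(1+\frac{k^3g_0}{HR^2}\Big)L_k.
\]
The argument of $\ell$ in $\Lambda$ is thus bounded by a polynomial in $k+g_0/(HR^2)$, so $\Lambda\le C\ell_k$. Every trial, accepted or not, respects \eqref{eq:budget}. Summing these bounds by means of \eqref{eq:trial} and \eqref{eq:holder} proves both counts.
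\end{proof}

\subsection{The Lower Bound}

A \emph{randomized method} chooses each query, and finally its output, as a measurable function of a random seed and of the previous oracle answers. It may know $H$, $R$, $\omega$ and $k$.

We begin by describing the hard functions. Let $\nu:=\beta/(1-\beta)\ge1$, and define $\phi$ on $[0,\infty)$ by
\[
\phi(0)=\phi'(0)=0,\qquad\phi''(t)=\min\{(t-1)_+,1\}^\nu.
\]
This function vanishes on $[0,1]$. Since $\phi''$ is nondecreasing and equals $((\nu+1)\phi')^\beta$ on $[1,2]$, we have
\begin{equation}\label{eq:phi}
\phi(3)\ge\tfrac12,\qquad0\le\frac{\phi'(t)}t\le\phi''(t)\le1,\qquad\phi''(t)\le(\nu+1)\min\{1,\phi'(t)^\beta\}\qquad(t\ge1).
\end{equation}
The function $t^2/2$ also satisfies \eqref{eq:phi}.

Fix positive integers $K,m,q$ and $d\ge mq$, and give $\R^{m\times q}$ the Frobenius inner product. Let $E_i\in\R^{m\times q}$ have a one in position $(i,1)$ and zeros elsewhere. From now on, $D$ is the $m\times m$ matrix with $1$ on the diagonal, $-1$ on the subdiagonal and zeros elsewhere. It satisfies
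\[
\|D\|\le2,\qquad\|D^{-1}\|\le m,\qquad D^\top E_1=E_1.
\]
Let $U_1,\dots,U_K:\R^{m\times q}\to\R^d$ be linear isometries, and let $\zeta_0:=4K\sqrt m$. For $x=(x^1,\dots,x^K)\in(\R^d)^K$ and $1\le b\le K$, put
\[
Z_b:=U_b^\top x^b,\qquad\zeta_b:=\langle Z_b,E_m\rangle,\qquad W_b:=DZ_b-\zeta_{b-1}E_1,
\]
and define
\[
h(x):=\sum_{b=1}^Kh_b(x),\qquad h_b(x):=\phi(\|W_b\|).
\]
The first columns of $Z_1,\dots,Z_K$ form a block chain like that of \cite{ZCLZ}. The other columns are copies that are not linked across blocks. They serve to make random queries uninformative.

Block $b$ is \emph{active} at $x$ if $\|W_b\|>1$. The \emph{concealing rule} sets
\[
B_h(x):=\nabla^2h(x)-\nabla^2h_b(x),
\]
where $b$ is the last active block, and sets $B_h(x):=\nabla^2h(x)$ if no block is active. We use three types of instance, one for each regime in \eqref{eq:p}:
\begin{itemize}
\item Type I: $K=1$, $\phi$ is replaced by $t^2/2$, and $B_h$ follows the concealing rule;
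\item Type II: $K$ and $m$ are arbitrary, and $B_h$ follows the concealing rule;
\item Type III: $m=1$ and $B_h=\nabla^2h$.
\end{itemize}

\begin{lemma}\label{lem:hard}
For each type, the following statements hold:
\begin{itemize}
\item[(a)] $h\ge0$, $0\preceq\nabla^2h\preceq4\I$, and $h(\bar x)=0$ at a point of norm $R_0:=4K^{3/2}m$. Moreover, $\nabla^2h$ is $H_0$-Lipschitz, with $H_0=0$ for Type I and $H_0=8(\nu+4)$ otherwise;
\item[(b)] if $|\zeta_K|\le1/2$, then $\sum_b\|W_b\|\ge3K$ and $h(x)\ge K/2$;
\item[(c)] for every $x$, $\ \|B_h(x)-\nabla^2h(x)\|\le4(\nu+1)\min\{1,(m\|\nabla h(x)\|)^\beta\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The linear part of $(Z_b)_b\mapsto(W_b)_b$ is the identity minus a shift of entries, so its norm is at most $2$. With $t=\|W\|$ and $\hat W=W/t$, the Hessian of $W\mapsto\phi(\|W\|)$ is
\[
\frac{\phi'(t)}t\I+\Big(\phi''(t)-\frac{\phi'(t)}t\Big)\hat W\otimes\hat W.
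\]
It is positive semidefinite and has norm $\phi''(t)\le1$. For Type I it is constant. For the other types it is continuous and vanishes when $t\le1$. Along segments on which $t\ge1$, the functions $\phi'(t)/t$, $\phi''(t)$ and $\hat W\otimes\hat W$ have Lipschitz constants $1$, $\nu$ and $2$. This Hessian is therefore $(\nu+4)$-Lipschitz, and the bounds on $\nabla^2h$ follow. Finally, all $W_b$ vanish at the point given by $\bar x^b=\zeta_0U_b(E_1+\dots+E_m)$.

(b) The entries of the first column of $W_b$ sum to $\zeta_b-\zeta_{b-1}$. Hence
\[
\sqrt m\sum_b\|W_b\|\ge\zeta_0-\zeta_K\ge3K\sqrt m.
\]
By Jensen's inequality, $h(x)\ge K\phi(3)\ge K/2$.

(c) We may assume that a block $b$ is concealed. Earlier terms of $h$ do not depend on $x^b$, and later terms have zero gradient because they are inactive. Therefore
\[
\|\nabla h(x)\|\ge\|\nabla_{x^b}h_b(x)\|=\phi'(\|W_b\|)\frac{\|D^\top W_b\|}{\|W_b\|}\ge\frac{\phi'(\|W_b\|)}m.
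\]
The error is $\|\nabla^2h_b(x)\|\le4\phi''(\|W_b\|)$, so \eqref{eq:phi} completes the proof.
\end{proof}

We next show that $m$ queries do not suffice to reach the end of a concealed block. The argument is in the spirit of the reduction of adaptive matrix-vector queries to block Krylov methods in \cite{Chewi}.

\begin{lemma}\label{lem:hide}
Let $q>m^2$, and let $U$ be a uniformly random orthogonal transformation of $\R^{m\times q}$. Let $X_1,\dots,X_m\in\R^{m\times q}$ have norm at most $\varrho$. Suppose that $X_1$ is deterministic and that, for $j\ge2$, $X_j$ is a measurable function of $UE_1$ and of $U^\top X_i$ and $U(D^\top DU^\top X_i)$, $i<j$. Then
\[
\E\langle X_j,UE_m\rangle^2\le\frac{4\varrho^2m^2}{q-m^2}\qquad(1\le j\le m).
\]
\end{lemma}

\begin{proof}
We construct random matrices $Y_1,\dots,Y_m$. Let $S_j\subset\R^q$ be the span of the rows of $Y_1,\dots,Y_j$, so that $S_0=\{0\}$ and $\dim S_j\le m^2$. Define
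\[
V_j:=\{Z:\text{all rows of $Z$ lie in }S_j\}+\operatorname{span}\{E_1,\dots,E_j\}.
\]
Let $\mathcal F_j$ be generated by $Y_1,\dots,Y_j$ and the restriction of $U$ to $V_j$. We maintain two properties. First, given $\mathcal F_j$, the map $U$ is uniform among the orthogonal maps with that restriction. Second, $X_{j+1}$ is $\mathcal F_j$-measurable if $j<m$. Both hold for $j=0$.

Assume them for $j-1$. Write $X_j=UP+\tau\Xi$, where $P\in V_{j-1}$, $\tau\ge0$, and $\Xi$ is a unit vector orthogonal to $UV_{j-1}$. All three can be chosen $\mathcal F_{j-1}$-measurable, and $\|P\|,\tau\le\varrho$. Define $Y_j:=U^\top\Xi$. Given $\mathcal F_{j-1}$, it is uniform on the unit sphere of $V_{j-1}^\perp$.

Conditioning on $Y_j$ imposes only the relation $UY_j=\Xi$. It also determines $V_j$, which contains $V_{j-1}$ and $Y_j$. Conditioning further on the restriction of $U$ to $V_j$ therefore preserves the first property. Since $D^\top D$ is tridiagonal, $V_j$ contains $E_1$, $U^\top X_j=P+\tau Y_j$ and $D^\top DU^\top X_j$. This gives the second property.

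Let $e\in\R^q$ be the first coordinate vector, and let $\Pi_j$ be the orthogonal projection onto $S_j$. Given $\mathcal F_{j-1}$, we may view $Y_j$ as the normalization of a matrix with independent standard Gaussian rows. The first $j-1$ rows are Gaussian in $(S_{j-1}+\R e)^\perp$, and the others are Gaussian in $S_{j-1}^\perp$.

Add these rows to $S_{j-1}$ one at a time. The first $j-1$ leave the projection of $e$ unchanged. Each remaining row contributes a direction that is uniform in the orthogonal complement of the current subspace. It thus raises the expected squared norm of the projection of $e$ by at most $1/(q-m^2)$. Consequently, for $j\le m$,
\[
\E\|\Pi_je\|^2\le\frac{m^2}{q-m^2}.
\]

Because $j-1<m$, the last row of $P$ lies in $S_{j-1}$, so $|\langle P,E_m\rangle|\le\varrho\|\Pi_{j-1}e\|$. Also $\dim V_{j-1}^\perp\ge q-m^2$, so $\E\langle Y_j,E_m\rangle^2\le1/(q-m^2)$. The claim follows from $\langle X_j,UE_m\rangle=\langle P,E_m\rangle+\tau\langle Y_j,E_m\rangle$.
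\end{proof}

Since $\phi$ is flat near zero, small correlations with later blocks reveal nothing about them, as in \cite{WS}. This allows us to treat the blocks one after another.

\begin{lemma}\label{lem:chain}
Fix a type, $K$, $m$ and $\varrho>0$. There exist $q$ and $d$ with the following property. Let $U_1,\dots,U_K$ be independent and uniformly random, and let a deterministic method make $Km$ queries of norm at most $\varrho$ to $(h,\nabla h,B_h)$. Then, with probability at least $1/2$, every query satisfies $|\zeta_K|\le1/2$.
\end{lemma}

\begin{proof}
Divide the queries into $K$ consecutive periods of length $m$, and run the method against a modified oracle. In period $b$, this oracle answers as if $h$ consisted only of $h_1,\dots,h_b$. For Type I, it always returns the zero matrix. The queries of period $b$ are then independent of $U_{b'}$ for $b'>b$. Hence each of them satisfies
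\[
\E\|Z_{b'}\|^2\le\varrho^2mq/d\qquad(b'>b).
\]

For Types I and II, the matrix returned in period $b$ contains no contribution from $\nabla^2h_b$, because block $b$ is either concealed or has zero Hessian. Moreover,
\[
U_b(D^\top W_b)=U_b(D^\top DZ_b)-\zeta_{b-1}U_bE_1.
\]
The whole answer is therefore a function of $x$, $U_1,\dots,U_{b-1}$, $U_bE_1$, $Z_b$ and $U_b(D^\top DZ_b)$.

Condition on $U_1,\dots,U_{b-1}$ and on the range of $U_b$. Then $U_b=QU$, where $Q$ is a fixed isometry and $U$ is as in Lemma~\ref{lem:hide}. That lemma, applied to the matrices $Q^\top x^b$ of period $b$, shows that each query of this period satisfies
\[
\E\zeta_b^2\le4\varrho^2m^2/(q-m^2).
\]
The same holds for Type III, where the only query of period $b$ is independent of $U_b$.

Choose first $q$ and then $d$ large enough. By Markov's inequality and a union bound, with probability at least $1/2$ every query of every period $b$ satisfies
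\[
|\zeta_b|\le1/2\qquad\text{and}\qquad\|Z_{b'}\|\le1/4\quad(b'>b).
\]
On this event, $|\zeta_K|\le1/2$ at every query, and $\|W_{b'}\|\le2\|Z_{b'}\|+|\zeta_{b'-1}|\le1$ for $b'>b$. The omitted blocks are thus inactive, and they vanish together with their first two derivatives. For Type I, Lemma~\ref{lem:hard}(b) shows that the single block is active, so $B_h=0$. In all cases the modified answers are the true ones, and the two runs coincide on this event.
\end{proof}

The last auxiliary result removes the bound on the norms of the queries.

\begin{lemma}\label{lem:cut}
Let $\varrho\ge2R_0$. There exist a convex function $\tilde h\ge h$ and symmetric matrices $\tilde B(x)$ such that:
\begin{itemize}
\item[(a)] $\tilde h(x)=h(x)$ for $\|x\|\le\varrho$, and $\nabla^2\tilde h$ is $(H_0+C/\varrho)$-Lipschitz;
\item[(b)] $(\tilde h,\nabla\tilde h,\tilde B)(x)$ is a fixed function of $x$ and $(h,\nabla h,B_h)(x)$, and it equals $(9\|x\|^2-10\varrho^2,\,18x,\,18\I)$ for $\|x\|\ge4\varrho$;
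\item[(c)] for every $x$, $\ \|\tilde B(x)-\nabla^2\tilde h(x)\|\le16(\nu+1)\min\{1,(m\|\nabla\tilde h(x)\|)^\beta\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a smooth convex $\psi$ with $\psi(t)=0$ for $t\le-1$ and $\psi(t)=t$ for $t\ge1$. Define
\[
u(x):=\frac{9\|x\|^2-10\varrho^2-h(x)}{\varrho^2},\qquad\tilde h:=h+\varrho^2\psi(u),\qquad\vartheta:=1-\psi'(u)\in[0,1].
\]
Then
\[
\nabla\tilde h=\vartheta\nabla h+18(1-\vartheta)x,\qquad\nabla^2\tilde h=\vartheta\nabla^2h+18(1-\vartheta)\I+\varrho^2\psi''(u)\nabla u\nabla u^\top\succeq0.
\]
Let $\tilde B$ be given by the last formula with $B_h$ in place of $\nabla^2h$.

We have $0\le h(x)\le2\|x-\bar x\|^2$. Hence $u\le-1$ for $\|x\|\le\varrho$, and $u\ge6$ for $\|x\|\ge4\varrho$. On the ball $\|x\|\le4\varrho$, we have $\|\nabla u\|\le C/\varrho$ and $\|\nabla^2u\|\le C/\varrho^2$. These facts prove (a) and (b).

For (c), we claim that $\vartheta\|\nabla h\|\le4\|\nabla\tilde h\|$. This is trivial if $\vartheta=1$. Otherwise $\|x\|>\varrho\ge2\|\bar x\|$, which implies $\langle x,x-\bar x\rangle\ge\frac13\|x\|\|x-\bar x\|$. We also have $\langle\nabla h(x),x-\bar x\rangle\ge0$. Taking the inner product of $\nabla\tilde h$ with $x-\bar x$ gives $18(1-\vartheta)\|x\|\le3\|\nabla\tilde h\|$, and the claim follows. Since $\tilde B-\nabla^2\tilde h=\vartheta(B_h-\nabla^2h)$ and $\vartheta\le\vartheta^\beta\le1$, Lemma~\ref{lem:hard}(c) now gives (c).
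\end{proof}

We are ready to prove the lower bound. When the Hessian error determines the rate, the number of blocks is the number $K_k$ of outer steps in Algorithm 1.

\begin{theorem}\label{thm:lower}
Let $H,R>0$ and $k\ge1$, and let $\omega$ satisfy Assumption C. There is a dimension $n$ with the following property. For every randomized method on $\R^n$ that makes at most $k$ oracle calls, there exist $f$ and $B(\cdot)$ satisfying Assumptions A, B and D, with $x_0=0$ and $g_0\le L_kR$, such that the output $\hat x$ obeys
\[
\mathbb P\big(f(\hat x)-f(x^*)\ge c_\beta\,\eps_k\big)\ge\tfrac12.
\]
The constant $c_\beta>0$ depends only on $\beta$.
\end{theorem}

\begin{proof}
If $L_k=HRk^{-3/2}$, we use Type III with $K=k+1$. Otherwise $L_k=\omega(G_k)$. In that case we take $K=K_k$ and $m=\lceil(k+1)/K\rceil$, and we use Type I if $K=1$ and Type II if $K\ge2$. In all cases $k+1\le Km\le2k$. For Types II and III we also have $K\le2\theta_k^2$.

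Let $c\in(0,1/4]$ be a small constant depending only on $\beta$, and let $\varrho\ge2R_0$ be large. With $\tilde h$ and $\tilde B$ from Lemma~\ref{lem:cut}, define
\[
\sigma:=\frac R{R_0},\qquad f(x):=cL_k\sigma^2\,\tilde h(x/\sigma),\qquad B(x):=cL_k\tilde B(x/\sigma).
\]
The function $f$ is convex and attains its minimum $0$ at $x^*=\sigma\bar x$, which has norm $R$. Moreover, $g_0\le4cL_kR\le L_kR$. Since $Km\le2k$,
\begin{equation}\label{eq:sigma}
\sigma\ge\frac R{8k\sqrt K},\qquad\frac\sigma m\ge\frac{R\sqrt K}{16k^2}.
\end{equation}

We first check Assumption A. The Hessian of $f$ has Lipschitz constant at most $cL_k(H_0+C/\varrho)/\sigma$. For Type I, this is at most $H$ once $\varrho$ is large. For the other types, \eqref{eq:sigma} and $K\le2\theta_k^2$ give $L_k/\sigma\le12H$. It then suffices that $C/\varrho\le1$ and $12c(H_0+1)\le1$.

We next check Assumption D, which is trivial for Type III. For the other types, \eqref{eq:rel} and \eqref{eq:sigma} give $L_k\sigma/m\ge G_k/32$. Writing $g=\|\nabla f(x)\|$, we thus have $m\|\nabla\tilde h(x/\sigma)\|\le32g/(cG_k)$. By Lemma~\ref{lem:cut}(c) and $L_k=\omega(G_k)$,
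\[
\|B(x)-\nabla^2f(x)\|\le512(\nu+1)c^{1-\beta}\,\omega(G_k)\min\{1,(g/G_k)^\beta\}\le512(\nu+1)c^{1-\beta}\,\omega(g).
\]
The last inequality follows from Assumption C. Since $\beta<1$, the right-hand side is at most $\omega(g)$ for small $c$.

None of these choices depends on $q$ or $d$. Take $q$ and $d$ from Lemma~\ref{lem:chain} for the radius $4\varrho$, and let $n=Kd$. Fix the seed of the method, and regard its output as one more query. By Lemma~\ref{lem:cut}(b), the run can be simulated with $Km$ queries of norm at most $4\varrho$ to $(h,\nabla h,B_h)$. Indeed, we divide each query by $\sigma$, replace it by $0$ if its norm then exceeds $4\varrho$, and pad the sequence with zeros.

If $\|\hat x/\sigma\|>4\varrho$, then $\tilde h(\hat x/\sigma)\ge\varrho^2\ge K/2$. Otherwise, $\tilde h(\hat x/\sigma)\ge h(\hat x/\sigma)\ge K/2$ on the event of Lemma~\ref{lem:chain}, by Lemma~\ref{lem:hard}(b). So, with probability at least $1/2$ over $U_1,\dots,U_K$,
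\[
f(\hat x)-f(x^*)\ge\frac{cL_k\sigma^2K}2\ge\frac c{128}\,\eps_k.
\]
Averaging over the seed, Fubini's theorem provides fixed isometries for which this holds with probability at least $1/2$ over the seed.
\end{proof}

Combining the two theorems settles the power law \eqref{eq:power}.

\begin{corollary}\label{cor:main}
Fix $H,R,\kappa>0$, $\alpha\in[0,2)$ and $\eta\in(0,1]$. Let $\omega(t)=\kappa t^{\alpha/2}$, and let $p(\alpha)$ be given by \eqref{eq:p}. Fix $\bar g\ge L_1R$, and consider all problems, in all dimensions, that satisfy Assumptions A to D and $g_0\le\bar g$. As $k\to\infty$, the following statements hold:
\begin{itemize}
\item[(a)] Algorithm 1 reaches the error $\mathcal O(k^{-p(\alpha)})$ with $\mathcal O(k\log\log k)$ oracle calls and
\[
\mathcal O\big(k^{\max\{0,\,2p(\alpha)-6\}+\eta}\log\log k\big)
\]
matrices $B(\cdot)$;
\item[(b)] every randomized method with $k$ oracle calls has worst-case expected error $\Omega(k^{-p(\alpha)})$.
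\end{itemize}
\end{corollary}

\begin{proof}
On $[0,2)$, we have $4/(2-\alpha)\le2+3\alpha/2$ exactly when $\alpha\le2/3$, and $2+3\alpha/2\le7/2$ exactly when $\alpha\le1$. Lemma~\ref{lem:power} thus gives $\eps_k=\Theta(k^{-p(\alpha)})$. By \eqref{eq:Kk}, $K_k=\Theta(1+k^{2p(\alpha)-6})$, and (a) follows from Theorem~\ref{thm:upper}. Since $L_k\le L_1$, the instances of Theorem~\ref{thm:lower} belong to the class considered, which proves (b).
\end{proof}

\section{Conclusion}

We have determined the dimension-free oracle complexity of convex minimization with a Lipschitz Hessian and a gradient-dependent Hessian error of growth exponent less than one, up to a doubly logarithmic factor in the number of calls. The answer is the same as for a uniform Hessian error equal to the value of $\omega$ at the gradient level $\eps_k/R+HR^2/k^3$. For the condition used in \cite{MNSS}, this yields three regimes, with transitions at $\alpha=2/3$ and $\alpha=1$.

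The results concern oracle calls, and we make no claim about the practical speed of Algorithm 1. The lower bound applies when Assumption D is all that is known about $B(x)$. It does not restrict methods that can demand more accurate matrices, for instance by shortening a finite-difference step. It remains open whether the doubly logarithmic factor can be removed, whether the same bound holds without knowledge of $H$, $R$ and $\omega$, and what the sharp dependence on the constants is when $\omega$ grows linearly.

\end{document}
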